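# The critical number of particles for iterated filtering in high dimension

Claude

*Autonomous unpublished manuscript*

The iterated filtering algorithm IF2 uses $J$ particles to approximate a perturbed Bayes map on a $d$-dimensional parameter space. Here, its critical swarm size is shown to be $(4/e)^{d/4}\approx1.10^d$, up to subexponential factors, for Gaussian perturbations that are small but not exponentially small in $d$. For an isotropic Gaussian likelihood, the time-averaged loss of log likelihood is computed to leading order at every exponential swarm size. The formula is a lower bound for long runs from any start, and long runs of subexponential length started near the maximum attain it. The same threshold decides whether a swarm started at equilibrium remains there for many relaxation times, in smooth partially observed Markov models with a stable filter, a well-conditioned maximum, and sufficiently small perturbations. The loss can occur with scalar observations and an effective sample size of $(1-o(1))J$.

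iterated filtering | sequential Monte Carlo | curse of dimensionality | phase transition

Ionides et al. (1) introduced IF2 to maximize the likelihood of a partially observed Markov process (POMP) model. Their Theorem 1 bounds the Monte Carlo error by $C/\sqrt J$, uniformly over iterations, with $C$ unspecified. Their supplement asks whether appending $d$ parameters to the state harms the particle filter. It observes that the known collapse of particle filters may be caused by the dimension of the observations rather than that of the state, and it examines the question numerically through the effective sample size (ESS). We find how far the error bound can be improved as a function of $d$.

The collapse results (2, 3) concern degenerate weights in one update, and the exponential growth in the standard error bound is likewise tied to the observation dimension (4). Later work establishes consistency under vanishing perturbations (5) and time-uniform bounds for a fixed model on a noncompact space (6, 7). Nemec (8) gave numerical evidence that correlations between particles make diffusion Monte Carlo exponentially costly. Block and marginalized versions of IF2 have been designed for large models (9, 10). To our knowledge, neither the critical exponent for IF2 nor its exact loss below that exponent has been determined.

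We use several existing ideas. Importance sampling has a Kullback–Leibler threshold (11), related to freezing in the random energy model (12). Moments of order near one come from the theory of random cascades (13). Monotonicity of the gap between annealed and quenched free energies is familiar for directed polymers (14). The principle that a lineage needs at least one individual at all times appears in refs. 15–17. Our main new steps turn this monotonicity into a sharp lower bound for the interacting swarm, and match it by a maximum principle.

> **Significance.** Iterated filtering is used to fit models with many parameters, and its numerical health is often judged by the particle weights. In the small-perturbation regime studied here, each added parameter raises the critical number of particles by about 10%, even when the weights look perfect. For an isotropic Gaussian likelihood, the cost of using fewer particles has an explicit formula.

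## The Algorithm and Three Questions

A POMP model has densities $f_{X_0}$, $f_{X_n|X_{n-1}}$ and $f_{Y_n|X_n}$ depending on $\theta\in\Theta\subset\mathbb R^d$. The data are $y^*_{1:N}$, the measurement densities are positive at the data, and the likelihood $\ell$ is maximized at $\hat\theta$.

Iteration $m$ of IF2 starts from a swarm $\Theta^{m-1}_{1:J}$. Each particle perturbs its parameter and draws $X_0$. For $n=1,\dots,N$, it perturbs its parameter again, simulates $X_n$, and receives the weight $f_{Y_n|X_n}(y_n^*|X_n;\theta)$, after which the swarm is resampled multinomially. The final parameters are $\Theta^m_{1:J}$.

We take each perturbation to be normal with mean zero and covariance $\sigma^2I/(N+1)$, so $\sigma^2$ is the variance added per iteration. Other covariance matrices reduce to this one by a linear change of coordinates. Write $\Omega^2=-\nabla^2\log\ell(\hat\theta)$, with $\Omega$ positive definite, and set

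$$D_m=\frac1J\sum_{j=1}^J\{\log\ell(\hat\theta)-\log\ell(\Theta_j^m)\},\qquad D_*=\frac\sigma2\operatorname{tr}\Omega,\qquad U_m=\frac{D_m}{D_*}.$$

For a Gaussian likelihood with $N=1$, the exact iterated Bayes map has a normal limit with covariance $\sigma\Omega^{-1}(1+O(\sigma))$. Its loss is asymptotic to $D_*$, so $U_m$ compares the swarm with the exact map. We ask three questions.

(Q1) How many particles are needed for $U_m\approx1$?

(Q2) What is $U_m$ when there are fewer?

(Q3) Does the ESS detect the shortage?

All limits are along sequences with $\sigma\to0$ and $(\log J)/d\to\rho\in(0,\infty)$. Positive constants $c,C$ do not vary along the sequence but may change between lines.

## Exact Loss for a Gaussian Likelihood

Let $N=1$ and $\Theta=\mathbb R^d$, and let the weight of a particle be $\ell(\theta)=e^{-|\theta|^2/2}$. This is the $d$-dimensional form of the Gaussian example in the supplement to ref. 1. Define

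$$\rho_c=\tfrac14\log(4/e),\qquad r(\tau)=\tfrac12(\tau\coth2\tau-\log\cosh\tau)-\tfrac14 .$$

Since $r'(\tau)=(\sinh2\tau-2\tau)/(2\sinh^22\tau)>0$, the function $r$ increases from $0$ to $\rho_c$ on $(0,\infty)$. Put

$$R(\rho)=\begin{cases}\coth\{2r^{-1}(\rho)\},&\rho<\rho_c,\\ 1,&\rho\ge\rho_c.\end{cases}\qquad[1]$$

**Theorem 1.** *For this model, suppose that $\sigma M\to\infty$.*

*(a) If $\mathbb E U_0=o(\sigma M)$, then $\liminf M^{-1}\sum_{m=1}^M\mathbb EU_m\ge R(\rho)$.*

*(b) If $\log M=o(d)$ and $\max_j|\Theta_j^0|^2\le C_0\sigma d$ for a constant $C_0$, then*

$$\frac1M\sum_{m=1}^M\mathbb E|U_m-R(\rho)|\to0 .$$

Part (a) does not require $d\to\infty$. It covers every deterministic initial swarm when $M$ is sent to infinity first.

**Proof.** For $z,\tau\ge0$ define

$$u_z(\tau)=(z-\tanh\tau)\cosh^2\tau,\qquad V(\tau,u)=\tfrac12(\log\cosh\tau+u\tanh\tau),$$

and, with $q=\tanh\tau$,

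$$I(z,\tau)=\frac{z\tau}2-V(\tau,u_z(\tau))=\frac12\int_0^q\Big\{\frac{z-p}{1-p^2}-\frac{z-q}{1-q^2}\Big\}dp .\qquad[2]$$

Then $I$ is nonincreasing in $z$, and $\partial_\tau I=\frac12\tanh\tau\,(\cosh2\tau-z\sinh2\tau)$. Its supremum over $\tau$ is infinite for $z<1$, equals $\rho_c$ for $z=1$, and equals $r(\tau_0)$ for $z=\coth2\tau_0>1$. Consequently,

$$\begin{aligned}z<R(\rho)&\ \Longrightarrow\ \sup_\tau I(z,\tau)>\rho,\\ z>R(\rho)&\ \Longrightarrow\ \sup_\tau I(z,\tau)<\rho\ \text{ and }\ \lim_{\tau\to\infty}I(z,\tau)=-\infty.\end{aligned}\qquad[3]$$

Write $u(\theta)=|\theta|^2/(\sigma d)$ and $g_q=e^{-qdu/2}$, so that $\ell=g_\sigma$. Let $P$ be the perturbation kernel and $Qf=\ell\,Pf$. Gaussian integration gives

$$Qg_q=(1+\sigma q)^{-d/2}g_{q^+},\qquad q^+=\sigma+\frac q{1+\sigma q}.\qquad[4]$$

Let $\Phi^m_{1:J}$ be the perturbed particles in iteration $m$, before resampling, and put

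$$s_m(q)=d^{-1}\log\sum_j g_q(\Phi_j^m).$$

This function is convex, and $-2s_m'(q)$ is the mean of $u$ under weights proportional to $g_q$. Therefore

$$\mathbb EU_m=-2\,\mathbb Es_m'(\sigma)\le-2\,\mathbb Es_m'(0)=\mathbb EU_{m-1}+\sigma .\qquad[5]$$

Also $s_m(q)-qs_m'(q)\ge0$, since this is $d^{-1}$ times the entropy of those weights.

*Part (a).* Pass to a subsequence on which $M^{-1}\sum\mathbb EU_m\to z<\infty$. We must show that $z\ge R(\rho)$. Averaging $\mathbb EU_M\le\mathbb EU_m+\sigma(M-m)$ over the last $\epsilon M$ iterations gives $\mathbb EU_M\le C/\epsilon+\epsilon\sigma M$. Hence $\mathbb EU_M=o(\sigma M)$.

Given $\Phi^m_{1:J}$, the particles $\Phi^{m+1}_j$ are independent with a common law $\mu$. By Eq. 4,

$$\mu(g_q)=(1+\sigma q)^{-d/2}\exp\{d\,s_m(q^+)-d\,s_m(\sigma)\}.$$

The Jensen gap $d^{-1}\log\{J\mu(g_q)\}-\mathbb E[s_{m+1}(q)\mid\Phi^m_{1:J}]$ is nondecreasing in $q$ (*SI Text*, Lemma S1). Average its expectation over $m=1,\dots,M$, and let $S=M^{-1}\sum_m\mathbb Es_m$. For $q\in[0,1]$, the telescoping term satisfies

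$$|\mathbb Es_{M+1}(q)-\mathbb Es_1(q)|\le\mathbb EU_M+\mathbb EU_0+\sigma=o(\sigma M).$$

It follows that

$$H(q)=\frac{2\{S(q)-S(q^+)\}+\log(1+\sigma q)}\sigma$$

is within $o(1)$ of a nonincreasing function on $[0,1]$.

The function $v=-2S'$ is nonnegative and nonincreasing, and $v(\sigma)\to z$. Along a further subsequence it converges pointwise on $(0,1)$ to a nonincreasing function $v_\infty\le z$. Since $q^+-q=\sigma(1-q^2)+O(\sigma^2)$, at continuity points of $v_\infty$ we have

$$H(q)\to H_\infty(q)=q+(1-q^2)v_\infty(q).$$

On these points $H_\infty$ is nonincreasing, and it is at most $z$ by letting $q\downarrow0$. Thus

$$\frac{z-q}{1-q^2}-v_\infty(q)=\frac{z-H_\infty(q)}{1-q^2}\quad\text{is nondecreasing.}\qquad[6]$$

The entropy inequality gives $(\log J)/d=S(0)\ge\frac12\int_0^q\{v(p)-v(q)\}dp$. By Fatou's lemma and Eq. 6,

$$\rho\ge\frac12\int_0^q\{v_\infty(p)-v_\infty(q)\}dp\ge I(z,\operatorname{artanh}q).$$

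This holds on a dense set of $q$, so Eq. 3 gives $z\ge R(\rho)$.

*Part (b).* Here $d\to\infty$ and $1/\sigma=e^{o(d)}$. Define

$$z_m=-\frac2{\sigma d}\log\Big\{\frac1J\sum_j\ell(\Phi_j^m)\Big\}.$$

Convexity gives $\mathbb E[U_m\mid\Phi^m_{1:J}]\le z_m\le J^{-1}\sum_ju(\Phi_j^m)$.

Weighting by $\ell$ cannot increase the mean of an increasing function of $|\theta|$. Applying this at each iteration, with $p=1/\{2(1+\sigma m)\}$, yields

$$\mathbb E\,\frac1J\sum_jg_{-p}(\Phi_j^m)\le\sup_{u(\theta)\le C_0}P^mg_{-p}(\theta)\le e^{Cd}.\qquad[7]$$

By Jensen's inequality, the expected swarm average of $u^2$ is at most $C(1+\sigma m)^2$. This bounds $\mathbb Ez_m^2$ and shows that $U_m-\mathbb E[U_m\mid\Phi^m_{1:J}]\to0$ in $L^2$, uniformly for $m\le M$.

Fix $z_*>R(\rho)$. Proposition S1 supplies $T,\epsilon>0$; put $k=\lfloor T/\sigma\rfloor$. By Eq. 7 there is a constant $B\ge z_*$ with $z_1,\dots,z_k\le B$, except with probability $e^{-cd}$. By Proposition S1 and induction, except with probability $Me^{-cd}$,

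$$z_t\le\max(z_*,z_{t-k},\dots,z_{t-1})-\epsilon\qquad\text{for all }k<t\le M.$$

Then $z_m\le B$ throughout, and $z_m\le z_*$ after $O(1/\sigma)=o(M)$ iterations. The exceptional event contributes $o(1)$ to $\mathbb Ez_m$ by Cauchy–Schwarz. Hence $M^{-1}\sum_m\mathbb E(U_m-z_*)_+\to0$. Let $z_*\downarrow R(\rho)$ and combine this with part (a), using $|x|=2x_+-x$. ∎

## The Threshold for General POMP Models

Now consider a sequence of POMP models with $d\to\infty$, in coordinates where $\hat\theta=0$. Let $\kappa=\kappa_d\ge\max(d,N+1)$, and assume the following.

(C1) The eigenvalues $\omega_i$ of $\Omega$ lie in a fixed interval $[\omega_-,\omega_+]\subset(0,\infty)$.

(C2) $\Theta$ contains the ball $|\theta|\le1/\kappa$. On this ball, at the data and for all latent states, each model density either vanishes identically or has a logarithm whose first three $\theta$-derivatives have norm at most $\kappa$.

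(C3) For all $n$ and $x$, $\ f_{Y_{n:N}|X_n}(y^*_{n:N}|x;0)\le\kappa\,f_{Y_{n:N}|Y_{1:n-1}}(y^*_{n:N}|y^*_{1:n-1};0)$.

(C4) $\log(1/\sigma)=o(d)$, and $\sigma\le\kappa^{-a}$ for a sufficiently large absolute constant $a$.

After rescaling $\theta$, C1 restricts only the condition number. C3 is a stability condition on the filter at the fixed parameter $\hat\theta$. It holds, for example, for finite-state models whose transition probabilities and measurement densities are uniformly bounded above and away from zero. Parameter draws outside the ball in C2 may be modified by any rule, such as the reflection used in ref. 1.

Let $\eta_0$ be the normal law with mean $0$ and covariance $\sigma\Omega^{-1}$, and write $\bar\phi_m=J^{-1}\sum_j\phi(\Theta_j^m)$. The relaxation time of the Gaussian model is of order $1/\sigma$ iterations.

**Theorem 2.** *Assume C1–C4, and draw the initial particles independently from $\eta_0$.*

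*(a) If $\rho>\rho_c$, then for every uniformly bounded sequence of measurable functions $\phi$,*

$$\max_{m\le\sigma^{-5/4}}\big\{|\bar\phi_m-\eta_0(\phi)|+|U_m-1|\big\}\to0\quad\text{in probability.}$$

*(b) If $\rho<\rho_c$, there are $c,T>0$ and a uniformly bounded sequence $\phi$ such that, with probability tending to one, at least $c/\sigma$ of the iterations $m\le T/\sigma$ satisfy both $\bar\phi_m\ge\eta_0(\phi)+c$ and $U_m\ge1+c$.*

**Proof.** Let $G(\theta)=e^{-|\Omega\theta|^2/2}$ and $Qf=G\,Pf$. In the eigenbasis of $\Omega$, let $\eta$ be the centered normal law whose variances solve $v_i=\sigma^2+v_i/(1+\omega_i^2v_i)$. Then $v_i=\sigma/\omega_i+O(\sigma^2)$ and $\eta Q=\lambda\eta$, where $-\log\lambda=D_*+O(\sigma^2d)$. The total variation distance between $\eta$ and $\eta_0$ tends to zero.

Put $\psi_k=\lambda^{-k}Q^k1$. Eq. 4 holds coordinatewise, with $q^+=\sigma\omega_i^2+q/(1+\sigma q)$. Since $\eta(\psi_k)=1$,

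$$\psi_k(\theta)=\prod_i(1+x_i)^{1/2}e^{-x_i\theta_i^2/(2v_i)} .$$

Here $0\le x_i\le1+o(1)$ uniformly in $k$, and $x_i=\tanh(\omega_iT)+o(1)$ when $k=\lfloor T/\sigma\rfloor$. For $|\gamma|\le\frac12$, Gaussian integration gives

$$\log\eta(\psi_k^{1+\gamma})=\gamma\sum_iK(x_i)+O(\gamma^2d),\qquad K(x)=\tfrac12\Big\{\log(1+x)-\frac x{1+x}\Big\}.\qquad[8]$$

The function $K$ is increasing, and $K(1)=\rho_c$.

Multiply the measurement densities by constants so that each conditional likelihood $f_{Y_n|Y_{1:n-1}}(y_n^*|y^*_{1:n-1};0)$ equals one. This does not change IF2. Let $\nu^m$ be the empirical measure of the ancestral paths after iteration $m$, multiplied by all the mean weights so far. Let $Z_m=\lambda^{-m}\nu^m(1)$. In *SI Text, Comparison with the Gaussian Model*, we truncate the perturbations at negligible cost and define a set $\mathcal T_m$ of tame paths. We use Lemmas S4 and S5 of that section.

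*Part (a).* We may assume $0\le\phi\le1$. Fix $0<\delta<\rho-\rho_c$ and $0<\epsilon<1/4$. Apply Lemma S2 to $f=1_{\mathcal T_m}$ and to $f=\phi1_{\mathcal T_m}$, with particle masses capped at $b=2e^{\delta d}\lambda^i/J$ during iteration $i+1$. The initial draw is included with $i=0$. By Lemma S4(iii) and Eq. 8, the probability that the caps hold through iteration $m$ while $|\nu^m(f)-\mathbb E\nu^m(f)|>\epsilon\lambda^m$ is at most

$$\exp\big[d\{\gamma(\delta-\rho+\rho_c)+C\gamma^2+o(1)\}\big].$$

For small fixed $\gamma>0$ this is exponentially small. We can therefore exclude these events for all $m\le\sigma^{-5/4}$, and also work on the event of Lemma S5.

Suppose that $Z_i\in[\frac12,2]$ for $i<m$. The caps hold by Lemma S5(iii), so Lemma S4(i) gives $Z_m\ge\lambda^{-m}\nu^m(\mathcal T_m)\ge\frac12$. By Lemma S5(i), every particle is then tame, so $|Z_m-1|\le\epsilon+o(1)$. This closes the induction and gives $|\bar\phi_m-\eta(\phi)|\le4\epsilon+o(1)$. The claim about $U_m$ follows by applying this to the function $\phi^*$ of Lemma S5(ii), for which $\eta(\phi^*)\to1$.

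*Part (b).* Choose $T$ with $K(\tanh\omega_-T)>\rho$, and put $k=\lfloor T/\sigma\rfloor$. Use Lemma S4(ii) at the initial swarm, conditional Jensen, and subadditivity of $x^{1-\gamma}$. For small fixed $\gamma>0$, Eq. 8 gives

$$\mathbb E\big[\{\lambda^{-k}\nu^k(\mathcal T_k)\}^{1-\gamma}\big]\le C\kappa J^\gamma\eta(\psi_k^{1-\gamma})\le e^{-cd}.$$

Thus, for some $c_0\in(0,1)$, we have $\lambda^{-k}\nu^k(\mathcal T_k)<e^{-c_0d}$ with probability tending to one. On the event of Lemma S5 there must then be a first $m_0\le k$ with $Z_{m_0}<e^{-c_0d}$. Otherwise all particles at iteration $k$ would be tame, a contradiction.

Summing Lemma S5(iv) gives $\sum_{m<m_0}(U_m-1)\ge c/\sigma$. There are at most $T/\sigma$ terms, and they are bounded because $U_m=\bar\phi^*_m+o(1)$. A positive multiple of $1/\sigma$ of them must exceed a positive constant. ∎

Applying an error bound $C/\sqrt J$, valid for all iterations, to one swarm on each side of the threshold shows that $C^2\ge(4/e)^{d/4-o(d)}$ for every such sequence of models.

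## Demonstration with Scalar Observations

Let $X=|\theta|^2/2$, let $Y$ be Poisson with mean $X$, and observe $y^*=0$. The latent state and the observation are both scalar, and this is the model of Theorem 1. Take $\sigma=d^{-2}$ and $M=d^3$, and start all particles at the maximum. Since the weights $w_j$ are at most one,

$$\mathbb E\,\frac{\mathrm{ESS}_m}J=\mathbb E\,\frac{(\sum_jw_j)^2}{J\sum_jw_j^2}\ge\mathbb E\,\frac1J\sum_jw_j\ge1-\frac{\sigma d}2(\mathbb EU_{m-1}+\sigma).$$

The time average of $\mathrm{ESS}_m/J$ therefore tends to one. Yet the loss exceeds that of the exact map by the factor $R(\rho)$:

| $\rho$ | 0.0050 | 0.0182 | 0.0518 | $\ge0.0966$ |
|---|---|---|---|---|
| $R(\rho)$, approximately | 2.2 | 1.3 | 1.04 | 1 |

As $\rho\to0$, Eq. 1 gives $R(\rho)\sim(48\rho)^{-1/2}$, so the factor can be arbitrarily large. This answers Q3 negatively. For a statistically ordinary example, Theorem 2 applies to $N=d$ independent scalar observations $Y_n\sim\mathrm{Normal}(\theta_n,1)$.

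## Discussion

At equilibrium in the Gaussian model, particles with descendants far in the future have asymptotically half the covariance of the swarm. The Kullback–Leibler divergence between these two normal laws is $\rho_c$ per coordinate, whatever the Hessian. The swarm must be large enough to contain such ancestors. They are selected over order $1/\sigma$ iterations, so a one-step ESS need not reveal their absence. A second-moment calculation would suggest the wrong threshold, since $\eta(\psi_\infty^2)=(2/\sqrt3)^{d+o(d)}$.

Below the threshold, the failure is relative to $D_*$, and the swarm may still be close to $\hat\theta$ in absolute terms. The exact curve, and persistence of the loss from arbitrary starts, are proved only for the isotropic Gaussian likelihood. Theorem 2 uses perturbations much smaller than those common in practice and leaves $\rho=\rho_c$ open. Both theorems concern multinomial resampling with $\sigma$ constant during a run, and neither tracks subexponential factors in $J$.

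## References

1. Ionides EL, Nguyen D, Atchadé Y, Stoev S, King AA (2015) Inference for dynamic and latent variable models via iterated, perturbed Bayes maps. *Proc Natl Acad Sci USA* 112:719–724.
2. Bengtsson T, Bickel P, Li B (2008) Curse-of-dimensionality revisited: Collapse of the particle filter in very large scale systems. arXiv:0805.3034.
3. Bickel P, Li B, Bengtsson T (2008) Sharp failure rates for the bootstrap particle filter in high dimensions. arXiv:0805.3287.
4. Rebeschini P, van Handel R (2015) Can local particle filters beat the curse of dimensionality? *Ann Appl Probab* 25:2809–2866.
5. Chen Y, Gerber M, Andrieu C, Douc R (2024) Self-organizing state-space models with artificial dynamics. arXiv:2409.08928.
6. Caffarel M, Del Moral P, de Montella L (2024) On the mathematical foundations of diffusion Monte Carlo. arXiv:2402.04642.
7. Del Moral P, Gerber M, Jasra A (2026) A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models. arXiv:2612.36283.
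8. Nemec N (2009) Diffusion Monte Carlo: Exponential scaling of computational cost for large systems. arXiv:0906.0501.
9. Ning N, Ionides EL (2021) Iterated block particle filter for high-dimensional parameter learning: Beating the curse of dimensionality. arXiv:2110.10745.
10. Wheeler J, Abkemeier AJ, Ionides EL (2025) Iterating marginalized Bayes maps for likelihood maximization with application to nonlinear panel models. arXiv:2511.17438.
11. Chatterjee S, Diaconis P (2018) The sample size required in importance sampling. *Ann Appl Probab* 28:1099–1135.
12. Derrida B (1981) Random-energy model: An exactly solvable model of disordered systems. *Phys Rev B* 24:2613–2626.
13. Kahane J-P, Peyrière J (1976) Sur certaines martingales de Benoit Mandelbrot. *Adv Math* 22:131–145.
14. Comets F, Yoshida N (2006) Directed polymers in random environment are diffusive at weak disorder. *Ann Probab* 34:1746–1770.
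15. Tsimring LS, Levine H, Kessler DA (1996) RNA virus evolution via a fitness-space model. *Phys Rev Lett* 76:4440–4443.
16. Berestycki J, Brunet É, Harris JW, Harris SC, Roberts MI (2015) Growth rates of the population in a branching Brownian motion with an inhomogeneous breeding potential. *Stochastic Process Appl* 125:2096–2145.
17. Hall R, Forien R, Osmond MM, Calvez V (2026) Failure of the fittest: Limits on asexual adaptation to changing environments. arXiv:2609.35933.
18. Del Moral P (2004) *Feynman–Kac Formulae* (Springer, New York).
19. von Bahr B, Esseen C-G (1965) Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann Math Stat* 36:299–303.

# Supporting Information: SI Text

## Two Inequalities for Particle Swarms

**Lemma S1.** *Let $X,X_1,\dots,X_J$ be independent and identically distributed in $(0,1]$, with $\mathbb E|\log X|<\infty$. Then $\log\mathbb EX^q-\mathbb E\log(J^{-1}\sum_jX_j^q)$ is nondecreasing in $q\ge0$.*

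**Proof.** This is the classical single-crossing argument for convex order. For $p<q$, put $A=X^p/\mathbb EX^p$ and $B=X^q/\mathbb EX^q$. There is an $x_0$ such that $B-A$ has the sign of $X-x_0$. Let $a_0$ be the value of $A$ at $X=x_0$. Since $A$ is nondecreasing in $X$, every differentiable convex $F$ satisfies

$$F(B)-F(A)\ge F'(A)(B-A)\ge F'(a_0)(B-A).$$

The right side has mean zero. Apply this to one coordinate at a time of the convex function $-\log\sum_jx_j$. ∎

We next view IF2 as a sequence of steps $n$, with filtration $\mathcal F_n$. A step may be the initial draw, a propagation, a resampling, or a resampling followed by a propagation. Each particle carries its ancestral path. Give every particle the mass $a_n$, equal to $1/J$ times the product of the mean weights used so far, and let $\nu_n$ be the resulting measure. Given $\mathcal F_{n-1}$, the mass $a_n$ is known and the particles are independent. Moreover $\mathbb E[\nu_n(f)\mid\mathcal F_{n-1}]=\nu_{n-1}(Q_nf)$, where the nonrandom kernel $Q_n$ applies the weight and propagation of that step (18).

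**Lemma S2.** *Let $f\ge0$ be a function of the path at step $t$, let $f_n=Q_{n+1}\cdots Q_tf$, and suppose $\nu_m(f_m)<\infty$. If $0<\gamma\le1$ and the $b_n$ are $\mathcal F_m$-measurable, then*

$$\mathbb E\big[|\nu_t(f)-\nu_m(f_m)|^{1+\gamma};\ a_n\le b_n\text{ for }m<n\le t\,\big|\,\mathcal F_m\big]\le4\sum_{n=m+1}^tb_n^\gamma\,\mathbb E[\nu_n(f_n^{1+\gamma})\mid\mathcal F_m].$$

**Proof.** Let $\xi_{n,j}$ be $1_{\{a_n\le b_n\}}a_nf_n$ evaluated at particle $j$ of step $n$. On the stated event, $\nu_t(f)-\nu_m(f_m)$ is the sum of the variables $\xi_{n,j}-\mathbb E[\xi_{n,j}\mid\mathcal F_{n-1}]$. In lexicographic order these are martingale differences. Such differences $\Delta_i$ satisfy $\mathbb E|\sum\Delta_i|^p\le2\sum\mathbb E|\Delta_i|^p$ for $1\le p\le2$ (19). Finally, $\mathbb E|\xi-\mathbb E\xi|^p\le2\,\mathbb E\xi^p$ for $\xi\ge0$. ∎

## A Maximum Principle for the Gaussian Loss

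This section concerns the model of Theorem 1, with $d\to\infty$ and $1/\sigma=e^{o(d)}$. Step $n$ produces $\Phi^n_{1:J}$, so the kernel is $Q$ and $a_{n+1}=a_ne^{-\sigma dz_n/2}$. Define

$$\pi(\tau,u)=\tanh\tau+u/\cosh^2\tau,$$

so that $\pi(\tau,u_z(\tau))=z$. The next lemma identifies $\pi$ as the typical value of $u$ among a particle's descendants after $\tau/\sigma$ iterations of $Q$.

**Lemma S3.** *Fix $T,\zeta>0$. Let $\tau=\sigma k\le T$ and $\tau'=\sigma k'\le\tau$, let $u=u(\theta)$ range over a bounded set, and put $z=\pi(\tau,u)$. Uniformly, and for $0\le\gamma\le1$:*

*(i) $Q^k1(\theta)=\exp[-d\{V(\tau,u)+o(1)\}]$.*

*(ii) $Q^k(\theta,\{\theta':|u(\theta')-z|\ge\zeta/2\})\le e^{-cd}\,Q^k1(\theta)$.*

*(iii) $Q^{k-k'}[(Q^{k'}1)^{1+\gamma}](\theta)\le Q^k1(\theta)\exp[d\{-\gamma V(\tau',u_z(\tau'))+C\gamma^2+o(1)\}]$.*

**Proof.** Eq. 4 is a first-order scheme for $\dot q=1-q^2$. For $-\frac12\le p\le3$ and all $u\ge0$, it gives $Q^kg_p(\theta)=\exp[-d\{F(\tau,p)+O(\sigma)(1+u)\}]$, where

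$$F(\tau,p)=\frac12\log(\cosh\tau+p\sinh\tau)+\frac u2\,\frac{p+\tanh\tau}{1+p\tanh\tau}.\qquad[\mathrm S1]$$

Taking $p=0$ gives (i). Since $2\partial_pF(\tau,0)=z$ and $\partial_p^2F$ is bounded, Chernoff's bound with small $p$ of either sign gives (ii).

For (iii), put $q'=\tanh\tau'$. Differentiating the identity

$$F(\tau,p)=\tfrac12\log(\cosh\tau'+p\sinh\tau')+F\Big(\tau-\tau',\frac{p+q'}{1+pq'}\Big)$$

at $p=0$ gives $2\partial_pF(\tau-\tau',q')=u_z(\tau')$. Up to $o(1)$, the logarithm of the left side of (iii), divided by $-d$, is

$$\tfrac12(1+\gamma)\log\cosh\tau'+F(\tau-\tau',(1+\gamma)q').$$

At $\gamma=0$ this has value $V(\tau,u)$ and derivative $V(\tau',u_z(\tau'))$. Its second derivative is bounded. ∎

**Proposition S1.** *For $z_*>R(\rho)$ there are $T,\epsilon>0$ with the following property. Let $k=\lfloor T/\sigma\rfloor$, $t>k$, and $\bar z=\max(z_*,z_{t-k},\dots,z_{t-1})$. For each fixed $B$ there is a $c>0$ such that, for large $d$ and uniformly in $t$,*

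$$\mathbb P[\bar z\le B,\ z_t>\bar z-\epsilon]\le e^{-cd}.$$

**Proof.** Fix $z^\circ\in(R(\rho),z_*)$. By Eq. 3 and monotonicity in $z$, choose $\beta>0$ and $T\ge1$ so that

$$\sup_\tau I(z,\tau)\le\rho-4\beta,\qquad I(z,T)\le-4\beta\qquad\text{for all }z\ge z^\circ.$$

Choose $\epsilon>0$ with $3\epsilon\le z_*-z^\circ$ and $3\epsilon T\le\beta$. Choose $\zeta\in(0,\epsilon)$ with $\zeta\cosh^2T\le\beta$. Below we discard $e^{o(d)}$ events, each of probability at most $e^{-cd}$.

*Step 1: Locating a positive fraction of the swarm.* Since $\tanh T>\frac12$, Eq. S1 gives $Q^kg_{-1/2}\le e^{Cd}$ everywhere. By Markov's inequality we may assume $\nu_t(g_{-1/2})\le e^{Cd}\nu_{t-k}(1)$, with a larger $C$. When $\bar z\le B$, we have $a_{t-k}\le e^{BTd/2}a_t$. Hence every $u(\Phi_j^t)$ is at most a constant $B'$.

If also $z_t>\bar z-\epsilon$, at least a fraction $\epsilon/B'$ of these values are at least $\bar z-2\epsilon$. Cover $[0,B']$ by finitely many intervals of length $\zeta$. One of them has midpoint $z\ge\bar z-3\epsilon\ge z^\circ$ and contains at least a fixed fraction $c_0>0$ of the swarm. It therefore suffices to fix $z\ge z^\circ$, put $A=\{|u-z|\le\zeta/2\}$, and bound the probability of

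$$E=\{z_n\le z+3\epsilon\text{ for }t-k\le n<t\}\cap\{\nu_t(A)\ge c_0\nu_t(1)\}.$$

Write $\tau_n=\sigma(t-n)$ and $W_n=V(\tau_n,u_z(\tau_n))$. On $E$, Eq. 2 and $\nu_t(1)=Ja_t$ give

$$a_n\le\nu_t(1)\,e^{d\{W_n+I(z,\tau_n)-\rho+\beta\}}\le\nu_t(1)\,e^{d(W_n-3\beta)},\qquad t-k\le n\le t.\qquad[\mathrm S2]$$

*Step 2: Bounding the mass in a tube.* Define

$$L_m=\{\theta:|\pi(\tau_m,u(\theta))-z|\le2\zeta\},\qquad \Lambda_m=\nu_m(1_{L_m}Q^{t-m}1).$$

Our choice of $\zeta$ ensures that $|V(\tau_n,u_{z'}(\tau_n))-W_n|\le\beta$ whenever $|z'-z|\le2\zeta$. There are only $J$ particles, so Lemma S3(i) and the first bound in Eq. S2 give, on $E$,

$$\Lambda_{t-k}\le\nu_t(1)\,e^{d\{I(z,T)+2\beta+o(1)\}}\le e^{-\beta d}\nu_t(1).\qquad[\mathrm S3]$$

We claim that we may also assume, on $E$,

$$\Lambda_m\le2\nu_t(1),\qquad t-k\le m<t.\qquad[\mathrm S4]$$

Let $f$ indicate that the ancestor at time $m$ lies in $L_m$, so $\nu_m(f_m)=\Lambda_m$. If $E$ holds and Eq. S4 fails, then $|\nu_t(f)-\Lambda_m|>\Lambda_m/2$. Moreover, Eq. S2 gives $a_n\le b_n=\Lambda_me^{d(W_n-3\beta)}$, and $b_n$ is $\mathcal F_m$-measurable. By Lemmas S2 and S3(iii), this has conditional probability at most

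$$16k\exp[d\{-2\beta\gamma+C\gamma^2+o(1)\}].$$

A small fixed $\gamma>0$ proves the claim.

*Step 3: Tracing ancestors.* We may assume that all $Jk$ perturbations in the window have norm at most $C\sigma\sqrt d$. Then $\sqrt u$ changes by at most $C\sqrt\sigma$ per step. Trace a particle in $A$ backward from time $t$. Either its ancestor at time $t-k$ lies in $L_{t-k}$, or at some time $m<t$ its ancestor lies in the shell

$$\zeta\le|\pi(\tau_m,u)-z|\le2\zeta .$$

The descendants of $L_{t-k}$ have conditional mean mass $\Lambda_{t-k}$. By Lemma S3(ii), the descendants in $A$ of the shell at time $m$ have conditional mean mass at most $e^{-c_1d}\Lambda_m$, for some $c_1>0$. Put $c_2=\min(c_1,\beta)/2$. By Markov's inequality, we may assume that each of these masses is at most $e^{c_2d}$ times its conditional mean. Eqs. S3 and S4 now give

$$\nu_t(A)\le e^{c_2d}\big(e^{-\beta d}+2ke^{-c_1d}\big)\nu_t(1)=o(1)\,\nu_t(1),$$

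which contradicts $E$. ∎

## Comparison with the Gaussian Model

Assume C1–C4, use the notation and normalization in the proof of Theorem 2, and let $M=\lfloor\sigma^{-5/4}\rfloor$. Exponents in $\kappa^{O(1)}$ are absolute, so C4 gives $\kappa^{O(1)}\sigma^{1/4}\to0$.

Condition every Gaussian increment to have norm at most $\sigma d/\sqrt{N+1}$. There are $e^{O(d)}$ increments, and each violates this bound with probability at most $e^{-cd^2}$. The conditioning therefore changes the law of the run by $o(1)$ in total variation. A parameter now moves by at most $\sigma\kappa^2$ per iteration while it stays in the ball of C2.

Along an ancestral path, write $\theta^i$ for the parameter after iteration $i$, and $\theta^i_{0:N}$ for its values during that iteration. As in ref. 1, let $\breve\ell(\theta_{0:N})$ be the likelihood when parameter $\theta_n$ is used at time $n$. Define

$$\Xi_m=\sum_{i=1}^m\sum_{n=0}^N\nabla_{\theta_n}\log\breve\ell(0,\dots,0)\cdot(\theta_n^i-\theta^{i-1}).$$

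The tame paths are

$$\mathcal T_m=\{|\theta^i|\le d\sqrt\sigma\text{ and }|\Xi_i|\le\sigma^{1/4}\text{ for }0\le i\le m\},$$

and $\mathcal T_{-1}$ contains all paths. A test function $\phi$ under $\nu^m$ is evaluated at $\theta^m$.

By C2, the first three derivatives of $\log\breve\ell$ are bounded by $\kappa^{O(1)}$ when all its arguments lie in the ball. Expand first about $(\theta^i,\dots,\theta^i)$ and then about zero. On $\mathcal T_i$ this gives

$$\log\breve\ell(\theta^{i+1}_{0:N})=\log G(\theta^i)+\Xi_{i+1}-\Xi_i+O(\kappa^{O(1)}\sigma^{3/2}).\qquad[\mathrm S5]$$

Also on $\mathcal T_i$, every product of model densities in iteration $i+1$ is $1+o(1)$ times its value at parameter zero. Together with C3, this gives the following fact.

(W) Given such a parameter path, any initial part of iteration $i+1$ has expected weight $1+o(1)$. From any latent state, its remaining part has expected weight at most $(1+o(1))\kappa$.

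**Lemma S4.** *The following hold uniformly for $m\le M$.*

*(i) For $\phi\ge0$, $\mathbb E\nu^m(\phi1_{\mathcal T_m})\le2\lambda^m\eta(\phi)$. For $0\le\phi\le1$, this expectation is $\lambda^m\{\eta(\phi)+o(1)\}$. Also $\mathbb E\nu^m(\mathcal T_{m-1}\setminus\mathcal T_m)\le\lambda^me^{-cd^2}$.*

*(ii) Let $0\le f\le1_{\mathcal T_m}$, with $f_n$ as in Lemma S2. At the end of iteration $i<m$, and at every step $n$ of iteration $i+1$,*
$$f_n\le2\kappa\lambda^{m-i}\psi_{m-i}(\theta^i)1_{\mathcal T_i}.$$

*(iii) At those steps, $\mathbb E\nu_n(f_n^{1+\gamma})\le C\kappa^2\lambda^{m+\gamma(m-i)}\eta(\psi_{m-i}^{1+\gamma})$ for $0<\gamma\le1$.*

**Proof.** Let $\Gamma_m$ be the law of the untruncated Gaussian walk started from $\eta$, weighted by $\prod_{i<m}G(\theta^i)$. Then $\lambda^{-m}\Gamma_m$ is a centered Gaussian probability measure. Under it, $\theta^i$ has law $\psi_{m-i}\eta$, whose covariance is $O(\sigma)$. Gaussian weighting decreases covariance, so the increments have at most their original covariance, and $\operatorname{Var}\Xi_i\le\kappa^{O(1)}\sigma^2M\le\kappa^{O(1)}\sigma^{3/4}$. Paths that are not tame, or that violate the truncation, therefore have $\Gamma_m$-measure at most $\lambda^me^{-cd^2}$.

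The parameter marginal of $\mathbb E\nu^m$ is the law of the truncated walk started from $\eta_0$, weighted by $\prod_{i=1}^m\breve\ell(\theta^i_{0:N})$. On $\mathcal T_0$, we have $d\eta_0/d\eta=1+O(\sigma d^2)$. For $m\ge1$, summing Eq. S5 shows that this marginal has density $1+o(1)$ with respect to $\Gamma_m$ on the truncated paths in $\mathcal T_{m-1}$. This proves (i), the case $m=0$ being immediate.

The same comparison bounds the expected weight of tame continuations after iteration $i+1$ by $(1+o(1))Q^{m-i-1}1(\theta^{i+1})$. The coordinatewise form of Eq. 4 shows that, on $\mathcal T_i$,

$$\log\frac{Q^{m-i-1}1(\theta^{i+1})}{Q^{m-i}1(\theta^i)}=O(\kappa^{O(1)}\sqrt\sigma).$$

With (W), this proves (ii). Combining (i), (ii) and (W) gives (iii). ∎

**Lemma S5.** *Fix $\delta\in(0,\rho)$. There are a constant $A>1$ and an event of probability tending to one on which the following hold, uniformly over those $m\le M$ with $\min_{i\le m}Z_i\ge e^{-d}$.*

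*(i) Every particle after iteration $m$ is tame.*

*(ii) $U_m=\bar\phi^*_m+o(1)$, where $\phi^*(\theta)=\min\{|\Omega\theta|^2/(2D_*),A\}$.*

*(iii) Throughout iteration $m+1$, each particle has mass at most $e^{\delta d}\nu^m(1)/J$.*

*(iv) $\log Z_{m+1}-\log Z_m=D_*-D_m+o(\sigma)$.*

**Proof.** Every exceptional event below is exponentially unlikely, so we may take a union over the $e^{o(d)}$ steps.

By Lemma S4(i) and Markov's inequality, we may assume $\nu^m(\mathcal T_{m-1}\setminus\mathcal T_m)<\lambda^me^{-d}/J$. This is less than the mass of one particle, and induction gives (i).

Choose $A$ so that $\eta(|\Omega\theta|^2>2AD_*)\le e^{-3d}$. By Lemma S4(i) and Markov's inequality, at most a fraction e$^{-d}$ of the swarm lies in this set. A tame particle has loss $|\Omega\theta|^2/2+o(\sigma)=O(\sigma d^2)$, which gives (ii).

Given a tame swarm, (W) bounds the expected total mass at every step of the next iteration by $2\nu^m(1)$. Markov's inequality gives (iii).

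For (iv), apply Lemma S2 over that iteration with $f=1$, $\gamma=1$ and the cap in (iii). By (W), $f_n\le2\kappa$. The resulting bound on the second moment is $\kappa^{O(1)}e^{\delta d}\nu^m(1)^2/J$. We may therefore assume that $\nu^{m+1}(1)/\nu^m(1)$ is within $e^{-cd}=o(\sigma)$ of its conditional mean. The term $\Xi_{m+1}-\Xi_m$ in Eq. S5 is symmetric and of size $O(\kappa^{O(1)}\sigma)$, so that mean is

$$\frac1J\sum_jG(\Theta_j^m)+o(\sigma)=\exp\{-D_m+o(\sigma)\}.$$

Finally, $-\log\lambda=D_*+o(\sigma)$, which proves (iv). ∎
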